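# Attaining Sample Quality with the Fewest Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse multiquadric (IMQ) kernel Stein discrepancy (KSD) is widely used to assess and to construct weighted samples. We ask how many points are needed to make it smaller than $\epsilon$, and whether the answer depends on the smoothness of the target. For every distantly dissipative target on $\mathbb R^d$ with a Lipschitz score, the number is of order exactly $(\log(1/\epsilon))^{3d/2}$. In one dimension we find the leading constant for every such target and attain it with an explicit sample, so smoothness is irrelevant there. In higher dimensions we identify the constant for analytic targets and prove that no target in the class has a smaller one. We then show that, in every dimension $d\ge2$, an arbitrarily small, infinitely differentiable perturbation of the Gaussian raises the constant by a fixed factor.

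## 1 Introduction

Expectations under an intractable distribution $P$ are usually replaced by weighted averages over finitely many points. When each point triggers an expensive downstream computation, the number of points is the cost that matters.

Gorham & Mackey (2017) showed that the KSD with an IMQ base kernel is a trustworthy measure of the quality of such an approximation. For a large class $\mathcal P$ of targets, it tends to zero only along samples that converge to $P$. Many methods now build samples by making a KSD small (Liu & Lee, 2017; Chen et al., 2018), and Li et al. (2024) showed that a number of weighted points polylogarithmic in $1/\epsilon$ can reach accuracy $\epsilon$. To our knowledge, neither the optimal power of the logarithm nor the role of the target was known.

Classical quadrature theory does not settle these questions. The functions in the IMQ reproducing kernel Hilbert space (RKHS) are analytic, but the Stein operator multiplies them by the score of $P$, which need only be Lipschitz. We show that this roughness never changes the order of the optimal sample size, and that it can change the leading constant precisely when $d\ge2$.

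Section 2 defines the optimal sample size. Section 3 states our lower bound, three constructions, and the counterexample that separates $d=1$ from $d\ge2$. Section 4 gives examples, and Section 5 discusses related and future work. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $|B_1|$ for the volume of the unit ball. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$, and the *spectrum* of $f$ is the support of $\hat f$. Constants $C$ may change from line to line. The dimension, target and kernel are fixed in all asymptotic statements.

## 2 Sample size for a given quality

Let $P$ have density $p=e^{-V}$ on $\mathbb R^d$ and score $b=-\nabla V$. We say $P\in\mathcal P$ if $b$ is Lipschitz and $P$ is distantly dissipative: for some $\kappa_0>0$, we have $\langle b(x)-b(y),x-y\rangle\le-\kappa_0|x-y|^2$ whenever $|x-y|$ is large.

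Fix $c>0$ and $\beta\in(-1,0)$, and let $\mathcal K$ be the RKHS of the IMQ kernel $(c^2+|x-y|^2)^\beta$. With $\mathcal T_Pg=\langle b,g\rangle+\operatorname{div}g$, the KSD is
$$
\mathcal S(Q)=\sup\Big\{\Big|\int\mathcal T_Pg\,dQ\Big| : \sum_{l=1}^d\|g_l\|_{\mathcal K}^2\le1\Big\}.
$$
We use two results of Gorham & Mackey (2017) for $P\in\mathcal P$. Each $\mathcal T_Pg$ above has mean zero under $P$ (their Proposition 1), and $\mathcal S(Q_m)\to0$ implies that $Q_m$ converges weakly to $P$ (their Theorem 8).

A *sample* is a finitely supported probability measure. Our object of study is
$$
N_P(\epsilon)=\min\{\#\operatorname{supp}Q : Q\text{ is a sample and }\mathcal S(Q)\le\epsilon\}.
$$
The answer will be expressed through
$$
L=\log\frac1\epsilon,\qquad \rho_L(x)=\frac{(L-V(x))_+}{\pi c},\qquad \Psi(L)=\int\rho_L(x)^d\,dx\asymp L^{3d/2}.
$$
To see where $\rho_L$ comes from, note that an error of frequency $\xi$ near $x$ contributes roughly $e^{-V(x)-\pi c|\xi|}$ to the KSD. A sample must therefore be accurate near $x$ up to frequency $\rho_L(x)$.

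## 3 Counting sample points

### 3.1 Selecting a reference constant

We first define the number of points per unit volume needed to be accurate up to frequency one.

**Definition 1 (Exact measures).** A positive measure $\sigma$ on $\mathbb R^d$ with $\sup_x\sigma(B(x,1))<\infty$ is *$R$-exact* if $\int f\,d\sigma=\int f\,dx$ for every Schwartz function $f$ with spectrum in $B_R$. The *intensity* of a stationary random measure $\sigma$ is $\mathbb E\,\#(\operatorname{supp}\sigma\cap[0,1)^d)$. We let $A_d$ be the infimum of the intensities of stationary random $1$-exact measures.

By scaling, the corresponding infimum for $R$-exact measures is $A_dR^d$. The following bounds, proved in Appendix B, are those of the sphere packing problem.

**Proposition 2 (Packing bounds).** Let $\Lambda$ be a lattice with minimal distance at least $1$. Let $f\ne0$ be a real, even Schwartz function with $\hat f\ge0$ and with $f\le0$ outside $B_1$. Then
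$$
\hat f(0)/f(0)\le A_d\le\operatorname{covol}(\Lambda).
$$
In particular, $0<A_d\le1$, and $A_1=1$, $A_8=2^{-4}$, $A_{24}=2^{-24}$.

The computer-assisted planar certificate of OpenAI (2026) likewise gives $A_2=\sqrt3/2$. None of our theorems depends on that preprint.

### 3.2 Lower bounding the sample size

Our lower bound is local and requires no smoothness beyond membership in $\mathcal P$.

**Theorem 3 (Every target needs the packing density).** Let $P\in\mathcal P$ and $\eta\in(0,1)$. As $\epsilon\to0$, uniformly over samples with $\mathcal S(Q)\le\epsilon$ and points $z$ with $V(z)\le(1-\eta)L$,
$$
\#\big(\operatorname{supp}Q\cap(z+[0,1)^d)\big)\ge(A_d-o(1))\,\rho_L(z)^d.
$$
Consequently $N_P(\epsilon)\ge(A_d-o(1))\Psi(L)$.

The natural test functions for this purpose have the form $f/p$, but they need not belong to $\mathcal K$ when $p$ is not analytic. The proof in Appendix C avoids them. It shows that a mollified sample approximately solves $\nabla m=bm$, even where $p$ is as small as $\epsilon^{1-\eta}$. After magnification the score drops out of this equation, leaving an exact measure.

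### 3.3 Upper bounding the sample size

The lower bound has the correct order throughout $\mathcal P$.

**Theorem 4 (Smoothness does not affect the order).** If $P\in\mathcal P$, then $N_P(\epsilon)\le(d\,|B_1|+o(1))\Psi(L)$. Hence $N_P(\epsilon)\asymp(\log(1/\epsilon))^{3d/2}$.

The proof is in Appendix D. In one dimension, an explicit sample closes the remaining gap.

**Theorem 5 (Univariate optimal samples).** Let $d=1$ and $P\in\mathcal P$. Let $x_1,\dots,x_n$ minimize
$$
\sum_iV(x_i)+\sum_{i<j}\log\coth^2\frac{\pi(x_i-x_j)}{2c},\tag{1}
$$
and let $Q_n$ give $x_i$ a weight proportional to $\prod_{j\ne i}\coth^2\frac{\pi(x_i-x_j)}{2c}$. Then $\Psi\big(\log(1/\mathcal S(Q_n))\big)\sim n$, and $N_P(\epsilon)\sim\Psi(L)$.

This construction needs neither the normalizing constant nor any integral under $P$. When $V$ is convex, (1) is convex on ordered configurations. Appendix E shows that the first-order conditions for (1) turn $\int\mathcal T_Pg\,dQ_n$ into a contour integral in which the score does not appear.

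In higher dimensions we attain the lower bound under an analyticity assumption.

**Theorem 6 (Analytic targets attain the packing density).** Let $P\in\mathcal P$. Suppose that $p$ extends holomorphically to $\{x+iy:|y|<c/2\}$ and that, for each $a<c/2$, we have $|p(x+iy)|\le C_a\,p(x)$ for $|y|\le a$. Then $N_P(\epsilon)\sim A_d\Psi(L)$.

The proof in Appendix F patches together exact measures at the local scales $1/\rho_L(x)$ and weights them by $p$.

### 3.4 The importance of smoothness

Theorem 5 might suggest that analyticity is only a convenience in Theorem 6. In fact it cannot be replaced by infinite differentiability.

**Theorem 7 (Smooth perturbations cost points when $d\ge2$).** Let $d\ge2$ and $\gamma=(4d)^{-d-4}$. There is a bounded $C^\infty$ function $W$, with bounded derivatives of every order, such that for every sufficiently small $\tau>0$ the strongly log-concave target $P_\tau\propto e^{-|x|^2/2-\tau W(x)}$ satisfies
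$$
\liminf_{\epsilon\to0}\frac{N_{P_\tau}(\epsilon)}{N_{\mathcal N(0,I_d)}(\epsilon)}\ge(1+\gamma)^d.
$$

The factor does not shrink with $\tau$, and we have not tried to optimize it. When $d=1$, the same ratio tends to $1$ by Theorem 5.

The difference arises because the multivariate Stein operator annihilates many vector fields. Applied to these fields, the operator of a nearby target sees only the perturbation, however small it is. Appendix G shows that the resulting constraints force accuracy beyond frequency $\rho_L$.

## 4 Examples

### 4.1 Gaussian targets

For $P=\mathcal N(0,I_d)$, Theorem 6 gives
$$
N_P(\epsilon)\sim A_d\,\frac{(2\pi)^{d/2}\,d!}{(\pi c)^d\,\Gamma(3d/2+1)}\Big(\log\frac1\epsilon\Big)^{3d/2}.
$$
With $d=1$ and the default $c=1$, the smallest KSD of an $n$-point sample is $\exp\{-(1+o(1))(3\pi n/(4\sqrt2))^{2/3}\}$. The kernel exponent $\beta$ has no effect at this order.

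### 4.2 Mixtures and regression posteriors

Theorem 6 covers finite Gaussian mixtures with common covariance for every $c$. It also covers logistic regression with a Gaussian prior when all covariates have norm at most $2\pi/c$, since $|1+e^{t+i\theta}|\ge(1+e^t)\cos(\theta/2)$. Huber regression with a Gaussian prior is not analytic, but Theorems 3 and 4 apply to it, as does Theorem 5 when $d=1$.

### 4.3 Locating the optimal points

Suppose $\mathcal S(Q)\le\epsilon$ and $Q$ has $(A_d+o(1))\Psi(L)$ points, of which $n_z$ lie in $z+[0,1)^d$. The local bounds of Theorem 3 then account for almost all of them, so
$$
\sum_{z\in\mathbb Z^d}\big|n_z-A_d\,\rho_L(z)^d\big|=o(\Psi(L)).
$$
Thus the points of an optimal sample in Theorems 5 and 6 have density proportional to $(\log(p/\epsilon))_+^d$.

## 5 Related and future work

The closest work on the KSD is that of Li et al. (2024), whose polylogarithmic weighted coresets rest on covering number bounds that already allow nonsmooth scores. Theorems 3 and 4 give the optimal power for the IMQ kernel on $\mathcal P$. Unlike their methods, Theorem 4 is only an existence result.

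For univariate integrands that are analytic in a strip and have Gaussian decay, Sugihara (1997) proved upper and lower error bounds of the form $\exp(-Cn^{2/3})$. Goda et al. (2024) discuss the gap between his constants. Tanaka & Sugihara (2019) used energies like (1) to select nodes in weighted Hardy spaces, and the link between electrostatic equilibrium and quadrature nodes goes back to Stieltjes. What is new in Theorem 5 is that equilibrium yields an exact Stein identity for a nonanalytic potential.

Proposition 2 uses the linear programming method of Cohn & Elkies (2003) and Yudin (1997), and we claim no novelty for it. The relation between lattice cubature and dual packings goes back to Sobolev. Equally weighted exact measures are known as stealthy configurations; see Torquato et al. (2015) and, for dimensions 8 and 24, Cohen et al. (2026). Magnifying around a random center to obtain a stationary limit is a device from the theory of Coulomb gases (Sandier & Serfaty, 2015).

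We do not know the largest value of $\limsup N_P(\epsilon)/\Psi(L)$ over $\mathcal P$ when $d\ge2$. Our results place it between $(1+\gamma)^dA_d$ and $d\,|B_1|$. Signed weights are also open, because our lower bounds use positivity.

## A Additional appendix notation and facts

**The target.** For $P\in\mathcal P$ we have $|b(x)|\le C(1+|x|)$, and $\langle\nabla V(x),x\rangle\ge\kappa_0|x|^2/2$ for large $|x|$. Hence $V$ is bounded below, $V(x)\asymp|x|^2$ at infinity, and
$$
V(tx)\le V(x)+C\qquad(0\le t\le1).\tag{2}
$$
It follows that $\Psi(L)\asymp L^{3d/2}$ and $\Psi'(L)=O(L^{3d/2-1})$, so
$$
\Psi((1+\delta)L)\le(1+C\delta)\Psi(L)\qquad(0\le\delta\le1,\ L\text{ large}).\tag{3}
$$
Since $e^{C|x|}p^\delta$ is integrable for every $\delta>0$, we also have
$$
\int_{\{V>L\}}e^{C|x|}p(x)\,dx\le e^{-L+o(L)}.\tag{4}
$$

**The kernel.** The IMQ kernel has spectral density $\hat\Phi(\xi)=C|\xi|^{-\beta-d/2}K_{\beta+d/2}(2\pi c|\xi|)$, and $\|f\|_{\mathcal K}^2=\int|\hat f|^2/\hat\Phi$ (Wendland, 2004, Theorems 8.15 and 10.21). This density is positive, integrable and radially decreasing, and it equals $e^{-2\pi c|\xi|+O(\log|\xi|)}$ at infinity. Thus, if $f$ is a real Schwartz function with spectrum in $\overline{B_\theta}$, then as $\rho\to\infty$,
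$$
\|f(\rho(\cdot-y))\|_{\mathcal K}\le\|f\|_{L^2}\,e^{\pi c\theta\rho+O(\log\rho)}.\tag{5}
$$
If $\|f\|_{\mathcal K}\le1$, Cauchy–Schwarz shows that $f$ extends holomorphically to $|\operatorname{Im}z|<c/2$, with
$$
\int|\hat f(\xi)|e^{2\pi a|\xi|}d\xi\le C_a\quad(a<c/2),\qquad|f(x+iy)|\le(c^2-4|y|^2)^{\beta/2}.\tag{6}
$$

**A mollifier.** Following Ingham (1934), let
$$
\psi(u)=C\prod_{l=1}^d\prod_{k\ge1}\Big(\frac{\sin(a_ku_l)}{a_ku_l}\Big)^2,\qquad a_k=a_0k^{-5/4}.
$$
Choose $a_0$ so that the spectrum of $\psi$ lies in $B_{1/2}$, and $C$ so that $\int\psi=1$. Then $\psi$ is even and nonnegative, and $\psi(0)>0$. The bound $|\sin(z)/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ and Cauchy's estimates show that $\psi$ and all its derivatives are $O(e^{-c'|u|^{4/5}})$ for some $c'>0$.

Every $1$-exact measure satisfies $\psi*\sigma\equiv1$. Hence, with $C$ depending only on $d$,
$$
\sigma(B(x,1))\le C\qquad\text{for all }x.\tag{7}
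$$

Let $\mathcal D_\theta$ be the set of real Schwartz functions with spectrum in $B_\theta$ that, together with all their derivatives, are $O(e^{-|u|^{3/4}})$. Any real Schwartz function $f$ with spectrum in $B_\theta$ is a Schwartz limit of elements of $\mathcal D_\theta$, namely of $f\,\psi(\delta\,\cdot)/\psi(0)$ as $\delta\to0$.

## B Proof of Proposition 2: Packing bounds

Put mass $\operatorname{covol}(\Lambda^*)$ at each point of a uniformly random translate of the dual lattice $\Lambda^*$. This measure is $1$-exact by Poisson summation, and its intensity is $\operatorname{covol}(\Lambda)$.

Conversely, let $\sigma$ be stationary and $1$-exact with intensity $I<\infty$. Fix $\theta\in(0,1)$, and set $\psi_T=\psi(\cdot/T)$ and $\mu=\psi_T\sigma$. For large $T$, exactness gives $\hat\mu=\widehat{\psi_T}$ on $B_\theta$. The sign conditions on $f$, together with $f\le f(0)$, give
$$
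\hat f(0)\sum_x\mu(\{x\})^2\le\iint\hat f(\theta(x-x'))\,d\mu\,d\mu=\theta^{-d}\int f(\xi/\theta)|\hat\mu(\xi)|^2d\xi\le\theta^{-d}f(0)\int\psi_T^2.
$$
Take expectations, use stationarity, and let $\theta\to1$. This yields
$$
\mathbb E\sum_{x\in[0,1)^d}\sigma(\{x\})^2\le f(0)/\hat f(0).
$$
Since $\mathbb E\sigma([0,1)^d)=1$, Cauchy–Schwarz gives $I\ge\hat f(0)/f(0)$.

Taking $f=h*h$, with $h\in C_c^\infty(B_{1/2})$ even and close to the indicator of $B_{1/2}$, gives $A_d\ge2^{-d}|B_1|$. Taking $\Lambda=\mathbb Z^d$ gives $A_d\le1$, and so $A_1=1$.

Viazovska (2017) and Cohn et al. (2017) constructed radial Schwartz functions with $f(0)=\hat f(0)=1$, $\hat f\ge0$, and $f\le0$ outside $B_r$, for $(d,r)=(8,\sqrt2)$ and $(24,2)$. The $E_8$ and Leech lattices have covolume $1$ and minimal distance $r$. Rescaling by $r$ gives $A_d=r^{-d}$ in both cases. ∎

## C Proof of Theorem 3: Every target needs the packing density

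We work along a sequence, whose index we suppress, with $L\to\infty$ and $\mathcal S(Q)\le e^{-L}$. Let $y$ and $\rho$ vary along the sequence, with $V(y)\le(1-\eta)L$ and $\rho/\rho_L(y)\to1$. Then $\rho\asymp L$ and $|y|=O(\sqrt L)$. Define the mollified sample $m$ and the magnified sample $\sigma_y$ by
$$
m(x)=\int\psi(\rho(x'-x))\,dQ(x'),\qquad\int f\,d\sigma_y=\frac1{m(y)}\int f(\rho(x-y))\,dQ(x).
$$

**Lemma 8 (Magnified samples become exact).** The following hold for large $L$, with estimates uniform in $y$.

1. We have $m(y)\ge e^{-V(y)-o(L)}$, and $m(y+u/\rho)/m(y)\to1$ for each fixed $u$.
2. For all $u$, we have $\sigma_y(B(u,1))\le Ce^{C|u|^{2/3}}$.
3. Fix $\theta\in(0,1)$. If $v$ is a real Schwartz vector field, possibly varying along the sequence, with spectrum in $B_\theta$ and $\|v\|_{L^2}=O(1)$, then
$$
\Big|\int\big[\operatorname{div}v(u)+\rho^{-1}\langle b(y+u/\rho),v(u)\rangle\big]d\sigma_y(u)\Big|\le e^{-(1-\theta)\eta L/2}.
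$$
4. Every vague limit point of $\sigma_y$ is $1$-exact.

**Proof.**

*Step 1: A differential inequality.* Apply the KSD bound to $g=\psi(\rho(\cdot-x))e$ for unit vectors $e$. By (5),
$$
\Big|\nabla m(x)-\int b(x')\psi(\rho(x'-x))\,dQ(x')\Big|\le e^{-L+\pi c\rho/2+o(L)}\le e^{-V(y)-\eta L/2+o(L)}.
$$
Now replace $b(x')$ by $b(x)$. Points with $|x'-x|\le L^{2/5}$ contribute an error of at most $CL^{2/5}m(x)$. The others contribute at most
$$
C\sup_{t\ge L^{2/5}}t\,e^{-(\rho t)^{3/4}}\le e^{-2L},
$$
because $\frac75\cdot\frac34>1$. Hence, everywhere on $\mathbb R^d$,
$$
|\nabla m-bm|\le CL^{2/5}m+E,\qquad E=e^{-V(y)-\eta L/3}.\tag{8}
$$

*Step 2: Mass reaches $y$.* Since $Q$ converges weakly to $P$, the mass $Q(B_1)$ is bounded below. Integrating $m$ over $B_2$ then gives a point $x_0\in B_2$ with $m(x_0)\ge\rho^{-d}/C$.

The polygonal path from $x_0$ to $0$ to $y$ has length $O(\sqrt L)$, and $V\le V(y)+C$ on it by (2). By (8), the function $h=me^V+e^{-\eta L/3}$ satisfies $|\nabla h|\le CL^{2/5}h$ along this path. Therefore $h(y)\ge e^{-O(L^{9/10})}$. This proves the lower bound on $m(y)$ and shows that $E=o(m(y))$.

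*Step 3: Growth of $\sigma_y$.* On $B(y,\sqrt L)$ we have $|b|\le C\sqrt L$, so $\log(m+E)$ is $C\sqrt L$-Lipschitz there by (8). This completes part 1. For $|u|<\rho\sqrt L$ it also gives
$$
(\psi*\sigma_y)(u)=\frac{m(y+u/\rho)}{m(y)}\le2e^{C|u|/\sqrt L}\le2e^{C'|u|^{2/3}}.
$$
For $|u|\ge\rho\sqrt L$ the same quantity is at most $\|\psi\|_\infty/m(y)\le e^L\le e^{C|u|^{2/3}}$. Since $\psi$ is bounded below near $0$, part 2 follows.

*Step 4: Passing to the limit.* Apply the KSD bound to $g=v(\rho(\cdot-y))$. By (5) and part 1, the integral in part 3 is at most $e^{-(1-\theta)(L-V(y))+o(L)}$ in modulus. This proves part 3.

Let $\sigma_y\to\sigma$ vaguely along a subsequence. By part 2, integrals converge for continuous functions bounded by a polynomial times $e^{-|u|^{3/4}}$. Thus $\psi*\sigma\equiv1$, and $\sigma$ satisfies (7).

Take $v=fe_l$ with $f\in\mathcal D_\theta$. Since $\rho^{-1}|b(y+u/\rho)|\le CL^{-1/2}(1+|u|)$, part 3 gives $\int\partial_lf\,d\sigma=0$. By the density of $\mathcal D_\theta$, and since $\theta<1$ is arbitrary, $\xi_l\hat\sigma=0$ on $B_1$ for every $l$. So $\hat\sigma$ is a multiple of $\delta_0$ on $B_1$, and the multiple is $\int\psi\,d\sigma=1$. ∎

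**Lemma 9 (Counting by magnification).** Along the sequence, let $V(z)\le(1-2\eta)L$ and $\rho=\rho_L(z)$, and let $n_z$ be the number of sample points in $z+[0,1)^d$. Suppose that, for every choice of $y\in z+[0,1]^d$, every vague limit point of $\sigma_y$ is $R$-exact. Then $\liminf n_z/\rho^d\ge A_dR^d$.

**Proof.** The potential varies by $O(\sqrt L)$ on the cube, so Lemma 8 applies at each of its points. Let $Y$ be uniform on the cube. By part 2 of that lemma, the laws of $(Y-z,\sigma_Y)$ are tight.

Pass to a subsequence realizing the lower limit. By Skorokhod's theorem, we may assume along a further subsequence that this pair converges almost surely. The limit $\sigma$ of $\sigma_Y$ is then almost surely $R$-exact.

For fixed $t$, the laws of $Y$ and $Y+t/\rho$ differ by $o(1)$ in total variation. Moreover, $\sigma_{Y+t/\rho}$ is the translate of $\sigma_Y$ by $-t$, multiplied by $m(Y)/m(Y+t/\rho)\to1$. Hence $\sigma$ is stationary.

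The event $\{Y+(0,1/\rho)^d\subset z+[0,1)^d\}$ almost surely holds eventually. Restricted to this event, the expected number of points of $\operatorname{supp}\sigma_Y$ in $(0,1)^d$ is at most $n_z\rho^{-d}$. The number of support points in an open set is vaguely lower semicontinuous, so Fatou's lemma bounds the intensity of $\sigma$ by $\liminf n_z/\rho^d$. That intensity is at least $A_dR^d$. ∎

Lemmas 8 and 9 apply with $R=1$ along every sequence and for every $\eta$. This gives the uniform local bound of Theorem 3.

Finally, $\sum_{z\in\mathbb Z^d}\rho_L(z)^d\sim\Psi(L)$, and the terms with $V(z)>(1-\eta)L$ contribute $O(\eta^d)\Psi(L)$. Summing the local bounds and letting $\eta\to0$ completes the proof. ∎

## D Proof of Theorem 4: Smoothness does not affect the order

**Step 1: A partition into cubes.** Call a quantity *negligible* if it is $O(e^{-KL})$ for every $K$. Fix $a\in(0,c/2)$, and set $\ell=L^{2/5}$, $r=L^{1/3}$ and $\ell'=\ell+2r$. Let $\phi$ be the density of $\mathcal N(0,L^{-1/2}I_d)$. The integrals of $\phi$ and $|\nabla\phi|$ outside $[-r,r]^d$ are negligible, because $r^2L^{1/2}=L^{7/6}$.

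Tile $\mathbb R^d$ by cubes $C_j$ of side $\ell$, and let $C_j^+$ be the concentric closed cube of side $\ell'$. Put
$$
V_j=\min_{C_j^+}V,\qquad J=\{j:V_j\le L\},\qquad\rho_j=1+\frac{L-V_j}{2\pi a}.
$$
The cubes with $j\in J$ lie in a ball of radius $O(\sqrt L)$, and $V$ varies by $O(L^{9/10})$ on each. Hence
$$
\sum_{j\in J}\big(\rho_j+O(L^{5/6})\big)^d(\ell')^d=\big((c/2a)^d+o(1)\big)\Psi(L).\tag{9}
$$

**Step 2: Local approximation.** Let $\mathcal V_j$ be the space of real trigonometric polynomials with frequencies in $(\ell')^{-1}\mathbb Z^d\cap B_{\rho_j+L^{5/6}}$. Its dimension is at most $|B_1|(\rho_j+2L^{5/6})^d(\ell')^d$.

We claim that each $f$ with $\|f\|_{\mathcal K}\le1$ is within $Ce^{-2\pi a\rho_j}$ of $\mathcal V_j$ in the norm of $C^1(C_j)$. By (6), applied with a slightly larger $a$, the frequencies $|\xi|>\rho_j$ of $f$ contribute at most this much.

For $|\xi|\le\rho_j$, periodize $(\mathbf 1_{C_j^+}*\phi)(x)\,e^{2\pi i\langle\xi,x\rangle}$ over $\ell'\mathbb Z^d$. The result is $e^{2\pi i\langle\xi,x\rangle}(H*\phi)(x)$, where $|H|=1$ and $H=1$ on $C_j^+$. It therefore differs negligibly from $e^{2\pi i\langle\xi,x\rangle}$ in $C^1(C_j)$.

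Its Fourier coefficient at $\xi'$ has modulus at most $\exp(-2\pi^2L^{-1/2}|\xi'-\xi|^2)$. Discarding the frequencies with $|\xi'-\xi|\ge L^{5/6}$ is thus negligible too. Integrating these approximations against $\hat f$ and taking real parts proves the claim.

**Step 3: Matching integrals.** Richter's theorem (1957) states that, given a finite positive measure on a set and $N$ integrable real functions, some positive measure with at most $N$ atoms in that set gives the same integrals.

Apply it to $P$ restricted to $C_j$, with the constant function and the functions $\mathcal T_P(he_l)$, for $h$ in a basis of $\mathcal V_j$ and $l\le d$. We obtain a measure $\mu_j$ with at most $1+d\dim\mathcal V_j$ atoms. For $g$ in the unit ball defining $\mathcal S$, Step 2 gives
$$
\Big|\int\mathcal T_Pg\,d\mu_j-\int_{C_j}\mathcal T_Pg\,dP\Big|\le C\sqrt L\,\ell^de^{-V_j}e^{-2\pi a\rho_j}\le e^{-L+o(L)}.
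$$
The set $J$ has size polynomial in $L$, and the remaining cubes lie in $\{V>L\}$. By (4), the measure $\sum_{j\in J}\mu_j$ has mass $1-o(1)$, and its normalization has KSD at most $e^{-L+o(L)}$. By (9), it has at most $(d|B_1|(c/2a)^d+o(1))\Psi(L)$ atoms.

To conclude, run the construction with $(1+\delta)L$ in place of $L$, use (3), and let $\delta\to0$ and $a\to c/2$. ∎

## E Proof of Theorem 5: Univariate optimal samples

Let $\alpha=\pi/(2c)$ and $G(x)=\log\coth^2(\alpha x)$. The function $G$ is even and positive, it is convex and decreasing on $(0,\infty)$, and $\int_{\mathbb R}G=\pi c$. Since $V$ is coercive and $G(0)=\infty$, the energy (1) has a minimizer with distinct points. Set
$$
U_i=\sum_{j\ne i}G(x_i-x_j),\qquad Z=\sum_ie^{U_i},\qquad\Pi(z)=\prod_i\coth^2(\alpha(z-x_i)).
$$
Then $Q_n=Z^{-1}\sum_ie^{U_i}\delta_{x_i}$.

**Step 1: A residue identity.** The first-order conditions for (1) read $b(x_i)=\sum_{j\ne i}G'(x_i-x_j)$. Thus the principal part of $\Pi$ at $x_i$ is
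$$
\frac{e^{U_i}}{\alpha^2}\Big(\frac1{(z-x_i)^2}+\frac{b(x_i)}{z-x_i}\Big).\tag{10}
$$
For $\|g\|_{\mathcal K}\le1$, the residue of $g(\Pi-1)$ at $x_i$ is therefore $\alpha^{-2}e^{U_i}(\mathcal T_Pg)(x_i)$.

For $n\ge2$, let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}z|<\frac c2(1-\frac1n)$. The function $g$ is bounded in this strip, and $\Pi-1$ decays exponentially at both ends. Hence
$$
\int\mathcal T_Pg\,dQ_n=\frac{\alpha^2}{2\pi iZ}\int_\Gamma g(z)(\Pi(z)-1)\,dz.
$$
For $z\in\Gamma$, write $u=\alpha\operatorname{Re}z$ and $s=\sin(\pi/2n)$. Then
$$
|\coth^2(\alpha z)|=\frac{\cosh2u+s}{\cosh2u-s}\le1+\frac Cn,\qquad|\coth^2(\alpha z)-1|=\frac2{\cosh2u-s}\le Ce^{-2|u|}.
$$
Telescoping the product gives $\int_\Gamma|\Pi-1|\,|dz|\le Cn$. By (6), $|g|\le C\sqrt n$ on $\Gamma$. Therefore
$$
\mathcal S(Q_n)\le Cn^{3/2}/Z.\tag{11}
$$

**Step 2: Bounding the number of points.** Choose $x_*\in[0,1]$ at distance at least $1/(2n+2)$ from every $x_i$, and let $\lambda=V(x_*)+\log\Pi(x_*)$. Moving $x_i$ to $x_*$ cannot lower (1), and $G\ge0$, so
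$$
V(x_i)+U_i\le\lambda\qquad\text{for all }i.\tag{12}
$$

We have $G(x)=\int_0^\infty(t-|x|)_+G''(t)\,dt$. Integrating in $x$ shows that $c_\eta=\int_\eta^{1/\eta}t^2G''(t)\,dt$ tends to $\pi c$ as $\eta\to0$.

Let $I$ be an interval of length $\eta^{-2}$ containing $n_I\ge1$ of the points. By Cauchy–Schwarz,
$$
\sum_{x_i,x_j\in I}(t-|x_i-x_j|)_+=\int\Big(\sum_{x_i\in I}\mathbf 1_{[x_i,x_i+t]}\Big)^2\ge\frac{n_I^2t^2}{|I|+t}.
$$
Subtract the diagonal terms and integrate against $G''(t)\,dt$ over $[\eta,1/\eta]$. Together with (12), this gives
$$
\frac{c_\eta n_I^2}{(1+\eta)|I|}-C_\eta n_I\le\sum_{x_i\in I}U_i\le n_I\big(\lambda-\inf_IV\big).
$$

Now partition the line into such intervals. By (12), only $O(\sqrt{1+\lambda_+})$ of them are occupied, and $V$ varies by $O(\sqrt{1+\lambda_+})$ on each of those. Dividing by $n_I$ and summing gives
$$
n\le\frac{1+\eta}{c_\eta}\int(\lambda-V)_+\,dx+O_\eta(1+\lambda_+).
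$$
Hence $\lambda\to\infty$ as $n\to\infty$, and $n\le(1+o(1))\Psi(\lambda)$.

**Step 3: Bounding $Z$.** By (10), the function
$$
\Pi(z)-\sum_ie^{U_i}\Big(\frac1{\sinh^2(\alpha(z-x_i))}+\frac{b(x_i)}\alpha\coth(\alpha(z-x_i))\Big)
$$
is entire, has period $2ci$, and is bounded. It is therefore constant. Its limits as $\operatorname{Re}z\to\pm\infty$ have average $1$, so the constant is $1$.

By (12), $|b(x_i)|\le C\sqrt\lambda$. Evaluating at $x_*$ gives
$$
e^{\lambda-V(x_*)}=\Pi(x_*)\le1+CZ\big(n^2+n\sqrt\lambda\big).
$$
Since $n=O(\lambda^{3/2})$, we conclude that $Z\ge e^{\lambda-o(\lambda)}$.

Let $L_n=\log(1/\mathcal S(Q_n))$. By (11), $L_n\ge(1-o(1))\lambda$, so Step 2 and (3) give $n\le(1+o(1))\Psi(L_n)$. Theorem 3 with $A_1=1$ gives the reverse inequality.

Finally, for fixed $\delta>0$ and large $L$, the choice $n=\lceil(1+\delta)\Psi(L)\rceil$ has $\Psi(L_n)>\Psi(L)$, and hence $L_n>L$. Together with Theorem 3, this shows $N_P(\epsilon)\sim\Psi(L)$. ∎

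## F Proof of Theorem 6: Analytic targets attain the packing density

Only the upper bound remains. Keep the notation of Step 1 of Appendix D, and let $\chi_j=\mathbf 1_{C_j}*\phi$. These functions sum to $1$, and $\chi_j$ is negligible outside $C_j^+$. They are entire, with $|\chi_j(x+iy)|\le e^{\sqrt L|y|^2/2}\chi_j(x)$.

Let $\sigma$ be a stationary $1$-exact measure of intensity $I<\infty$. Define the $\rho_j$-exact measure $\sigma_j$ by $\int f\,d\sigma_j=\rho_j^{-d}\int f(u/\rho_j)\,d\sigma(u)$. Since $\rho_j\ge1$, it satisfies (7). Set
$$
\mu=\sum_{j\in J}p\,\chi_j\mathbf 1_{C_j^+}\,\sigma_j.
$$
By (9), the expected number of atoms of $\mu$ is at most $(I(c/2a)^d+o(1))\Psi(L)$. Fix a realization with no more atoms than this expectation.

Let $F$ be either $p$ or $p\,\mathcal T_Pg=\operatorname{div}(pg)$, with $g$ in the unit ball defining $\mathcal S$. Fix $a'\in(a,c/2)$. The hypothesis on $p$, the bound (6) and Cauchy's estimates give
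$$
|F(x+iy)|\le Ce^{C|x|}p(x)\qquad(|y|\le a').
$$
Put $F_j=\chi_jF$. Shifting the contour by $-ia'\xi/|\xi|$ shows that, for $j\in J$ and multi-indices $|\nu|\le2d$,
$$
|\partial^\nu\hat F_j(\xi)|\le e^{-V_j+o(L)}e^{-2\pi a'|\xi|}.\tag{13}
$$

Fix $\theta\in(a/a',1)$ and $\kappa\in C_c^\infty(B_1)$ with $\kappa=1$ on $B_\theta$. Define $H_j$ by $\hat H_j(\xi)=(1-\kappa(\xi/\rho_j))\hat F_j(\xi)$. Then $\int H_j\,dx=0$, and $\sigma_j$ integrates $F_j-H_j$ exactly. By (13) and Fourier inversion,
$$
(1+|x|^2)^d|H_j(x)|\le e^{-V_j-2\pi a\rho_j+o(L)}\le e^{-L+o(L)}.
$$
By (7), it follows that $|\int F_j\,d\sigma_j-\int F_j\,dx|\le e^{-L+o(L)}$. Restricting $\sigma_j$ to $C_j^+$ changes its integral negligibly, again by (7).

If $V(x)\le L$ and $j\notin J$, then $x\notin C_j^+$. So $\sum_{j\notin J}\chi_j$ is negligible on $\{V\le L\}$, and (4) controls the complement. Summing over $j$ gives
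$$
\Big|\int(F/p)\,d\mu-\int F\,dx\Big|\le e^{-L+o(L)}.
$$
The choice $F=p$ shows that $\mu$ has mass $1+o(1)$. The choices $F=p\,\mathcal T_Pg$ show that its normalization has KSD at most $e^{-L+o(L)}$. We conclude as in Appendix D and let $I\to A_d$. ∎

## G Proof of Theorem 7: Smooth perturbations cost points when $d\ge2$

Let $q=4d$, $k_j=q^j$ and $\delta_j=e^{-\sqrt{k_j}}$. Let $\omega_j$ cycle through the $d+1$ unit vectors $e_1,\dots,e_d$ and $d^{-1/2}(1,\dots,1)$. Define
$$
W(x)=\sum_{j\ge1}\frac{\delta_j}{2\pi k_j}\cos\big(2\pi k_j\langle\omega_j,x\rangle\big).
$$
This function and all its derivatives are bounded. For small $\tau$, the target $P_\tau$ is strongly log-concave and lies in $\mathcal P$, with score
$$
b(x)=-x+\tau\sum_{j\ge1}\delta_j\,\omega_j\sin\big(2\pi k_j\langle\omega_j,x\rangle\big).
$$
Since $W$ is bounded, (3) shows that the functions $\Psi$ for $P_\tau$ and for $\mathcal N(0,I_d)$ are asymptotically equal.

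We will show that, for $P_\tau$, every limit point $\sigma$ in Lemma 8 is $(1+\gamma)$-exact. Lemma 9 and the summation at the end of Appendix C then give $N_{P_\tau}(\epsilon)\ge((1+\gamma)^dA_d-o(1))\Psi(L)$. Theorem 6, applied to the Gaussian, completes the proof.

**Step 1: Isolating one term of $W$.** Fix one of the $d+1$ directions $\omega$. For large $\rho$ there is an index $j$ with $\omega_j=\omega$ and $q^{-d-2}\le k_j/\rho\le q^{-1}$. Pass to a subsequence along which $\sigma_y\to\sigma$, $k_j/\rho\to s$, and $2\pi k_j\langle\omega,y\rangle\to\vartheta$ modulo $2\pi$.

Let $\tilde b$ be obtained from $b$ by deleting all terms of index at least $j$. Because $\tilde b$ is a gradient, the operators
$$
D_l=\partial_{u_l}+\rho^{-1}\tilde b_l(y+u/\rho)
$$
commute. Take $f\in\mathcal D_\theta$ with $\theta<1-s/q$, and indices $l\ne l'$. The field $v=(D_{l'}f)e_l-(D_lf)e_{l'}$ then satisfies
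$$
\operatorname{div}v+\rho^{-1}\langle\tilde b(y+u/\rho),v\rangle=D_lD_{l'}f-D_{l'}D_lf=0.
$$

The function $\tilde b(y+u/\rho)$ is affine plus a trigonometric polynomial with frequencies of norm at most $k_j/(q\rho)$. So the spectrum of $v$ eventually lies in a fixed ball of radius less than $1$, and $\|v\|_{L^2}=O(1)$. Part 3 of Lemma 8 therefore gives, for some $c'>0$,
$$
\Big|\int\langle(b-\tilde b)(y+u/\rho),v(u)\rangle\,d\sigma_y(u)\Big|\le e^{-c'L}.
$$

Divide by $\tau\delta_j=e^{-O(\sqrt L)}$. We have $\sum_{i>j}\delta_i=o(\delta_j)$ and $|D_lf-\partial_lf|\le CL^{-1/2}(1+|u|)|f|$. Part 2 of Lemma 8 lets us pass to the limit, and we obtain
$$
\int\sin\big(2\pi s\langle\omega,u\rangle+\vartheta\big)\,\big(\langle\omega,e_l\rangle\partial_{l'}f-\langle\omega,e_{l'}\rangle\partial_lf\big)\,d\sigma=0.
$$
By the density of $\mathcal D_\theta$, this is the distributional identity
$$
\big(\langle\omega,e_l\rangle\xi_{l'}-\langle\omega,e_{l'}\rangle\xi_l\big)\big(e^{i\vartheta}\hat\sigma(\xi-s\omega)-e^{-i\vartheta}\hat\sigma(\xi+s\omega)\big)=0\quad\text{on }B_{1-s/q}.
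$$
Off the line $\mathbb R\omega$, the first factor is nonzero for some pair $l,l'$. Thus, for each of our directions $\omega$, there is $s\in[q^{-d-2},q^{-1}]$ such that, for all $\xi\in B_{1-s/q}\setminus\mathbb R\omega$,
$$
\hat\sigma\text{ vanishes near }\xi+s\omega\iff\hat\sigma\text{ vanishes near }\xi-s\omega.\tag{14}
$$
This statement is unchanged when $\omega$ is replaced by $-\omega$.

**Step 2: Enlarging the ball of exactness.** Let $1\le|\zeta|\le1+\gamma$. Some coordinate satisfies $|\zeta_l|\ge d^{-1/2}$. If $\zeta$ is not parallel to $e_l$, take $\omega=\pm e_l$. Otherwise take $\omega=\pm d^{-1/2}(1,\dots,1)$, which is not parallel to $\zeta$ because $d\ge2$. In either case, choose the sign so that $\langle\omega,\zeta\rangle\ge d^{-1/2}$.

Let $s$ be as in (14) for this direction. Then $3\gamma\le s/(2\sqrt d)$ and $2s\le1/(2\sqrt d)$. For $t\in\{s,2s\}$,
$$
0<|\zeta-t\omega|^2\le1+3\gamma-\frac{2t}{\sqrt d}+t^2\le1-\frac s{\sqrt d}<\Big(1-\frac sq\Big)^2.
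$$
Hence $\xi=\zeta-s\omega$ lies in $B_{1-s/q}\setminus\mathbb R\omega$. Also, $\xi-s\omega$ lies in $B_1\setminus\{0\}$, where $\hat\sigma$ vanishes by part 4 of Lemma 8. By (14), $\hat\sigma$ vanishes near $\zeta$.

Since $\zeta$ was arbitrary, $\hat\sigma=\delta_0$ on $B_{1+\gamma}$, so $\sigma$ is $(1+\gamma)$-exact. ∎
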